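# Leave-One-Out Metric Learning is Minimax Optimal for Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest neighbor classifier often uses one sample twice: to learn the metric, and to supply the neighbors. Generalization bounds for metric learning mostly concern a pairwise surrogate or require separate validation data, so they do not determine the statistical cost of this procedure. We determine it for the 1-nearest neighbor rule and **every** family $\mathcal D$ of metrics. Up to universal constants and an additive $n^{-1/2}$, the minimax excess risk, the uniform error of the leave-one-out estimate, and a Rademacher average $\mathfrak R_n(\mathcal D)$ all coincide. Minimizing the leave-one-out error is therefore optimal among all learning algorithms. For Mahalanobis metrics of rank $r\gtrsim\log n$ on $\mathbb R^d$, the rate is $\min\{1,\sqrt{rd\log n/n}\}$, including the logarithm. The upper bounds extend to $k$ neighbors. For neighborhood components analysis with Frobenius norm at most $B$, we prove a bound of order $(1+B)/\sqrt n$ in every dimension, and show that it is minimax optimal in high dimensions once $B\ge C\log^2 n$.

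## 1 Introduction

The accuracy of the nearest neighbor rule (Cover and Hart, 1967) depends on its metric, and many methods learn that metric from the training data (Lowe, 1995; Goldberger et al., 2004; Weinberger and Saul, 2009). The most direct criterion is the leave-one-out error. Neighborhood components analysis (NCA) optimizes a softmax version of it. In both cases, the observations that select the metric are also stored in the final classifier.

The survey of Bellet et al. (2013) separates two generalization questions. One is whether a loss on pairs or triplets generalizes, and this is well studied (Jin et al., 2009; Verma and Branson, 2015; Cao et al., 2016; Kozdoba and Mannor, 2021). The other is how the classifier built from the learned metric performs. The survey lists this second question as open for nearest neighbor classification.

The classical approach avoids reusing the data (Devroye, 1988; Devroye et al., 1996, Chapter 26). If $\ell$ observations are reserved for selecting a Mahalanobis metric $\widehat\rho$ on $\mathbb R^d$, then
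$$
\mathbb E\Big[L_{n-\ell}(\widehat\rho)-\inf_\rho L_{n-\ell}(\rho)\Big]\lesssim\sqrt{\frac{d^2\log n}{\ell}},
$$
where $L_m(\rho)$ is the risk of the rule built on $m$ observations. Passing to the full-sample benchmark costs up to another $\ell/n$, and the two terms balance at $(d^2\log n/n)^{1/3}$.

Without splitting, standard empirical process theory does not apply. The leave-one-out error is a sum of dependent terms, and the dependence changes with the metric. In high dimensions, one observation can be the nearest neighbor of all the others.

We measure the complexity of a family $\mathcal D$ by how well its nearest neighbor rules, trained on random labels, can fit fresh random labels:
$$
\mathfrak R_n(\mathcal D):=\frac1n\sup_{\mu}\max_{1\le m\le n}\mathbb E\sup_{\rho\in\mathcal D}\sum_{i=1}^m\sigma_i\,\xi_{\nu_\rho(X_i')}.
$$
Here $X_1,\dots,X_m,X_1',\dots,X_m'$ are i.i.d. from $\mu$, the $\sigma_i,\xi_j$ are independent uniform signs, and $\nu_\rho(x)$ is the index of the nearest neighbor of $x$ among $X_1,\dots,X_m$. We call $\mathfrak R_n(\mathcal D)$ the *neighbor complexity*. It is the quantity that would control selection on an independent validation sample. We ask:

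> *How many observations are needed to learn the best metric for the nearest neighbor rule, and does the leave-one-out criterion attain this limit?*

**Summary of contributions.**

- **A characterization for every family of metrics.** For the 1-nearest neighbor rule, the minimax excess risk and the uniform leave-one-out error are both of order $\mathfrak R_n(\mathcal D)$, up to an additive $n^{-1/2}$ (Theorem 3). We compute this rate for Mahalanobis metrics (Corollary 4) and give upper bounds for $k$ neighbors (Theorem 1 and Proposition 2).

- **A dimension-free optimal rate for NCA.** Under a Frobenius norm bound $B$, the NCA objective is uniformly within $O((1+B)/\sqrt n)$ of the true risk, in expectation (Theorem 5). Theorem 6 gives a matching minimax lower bound.

## 2 Background and Problem Setting

**Notations.** Let $[n]:=\{1,\dots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. A *sign* is a uniform random element of $\{-1,1\}$. We take suprema and selections to be measurable, as holds for countable families and for the Mahalanobis families below.

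### 2.1 Statistical Setup and Nearest Neighbor Rules

Let $(X_i,Y_i)_{i\in[n]}$, $n\ge2$, be i.i.d. from a distribution $P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a standard Borel space. A predictor is a function $g:\mathcal X\to[-1,1]$. Its risk
$$L(g):=\tfrac12\,\mathbb E_P[1-Yg(X)]$$
is the error probability of a random label with mean $g(X)$.

By a *metric* we mean any measurable $\rho:\mathcal X^2\to[0,\infty)$ with $\rho(x,x)=0$. Neither symmetry nor the triangle inequality is needed. Given a query $x$, rank the observations by increasing $\rho(x,X_j)$. Break ties first in favor of exact copies of $x$, then by a fixed measurable order on $\mathcal X$, and finally by index.

For $A\subseteq[n]$, we consider two kinds of predictor $g_{\rho,A}$. The *$k$-nearest neighbor rule*, for odd $k<n$, returns the majority label of the first $k$ observations of $A$. The *NCA rule* returns
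$$
g_{\rho,A}(x)=\frac{\sum_{j\in A}Y_je^{-\rho(x,X_j)}}{\sum_{j\in A}e^{-\rho(x,X_j)}}.
$$

### 2.2 Leave-One-Out Metric Learning

For either rule, the risk and its leave-one-out estimate are
$$
L_n(\rho):=L(g_{\rho,[n]}),\qquad
\widehat L_n(\rho):=\frac1{2n}\sum_{i=1}^n\big(1-Y_i\,g_{\rho,[n]\setminus\{i\}}(X_i)\big).
$$
For the NCA rule, $n(1-\widehat L_n)$ is the objective of Goldberger et al. (2004).

For a nonempty family $\mathcal D$, define the uniform error and the minimax excess risk by
$$
\Gamma_n(\mathcal D):=\sup_P\mathbb E\sup_{\rho\in\mathcal D}\big|\widehat L_n(\rho)-L_n(\rho)\big|,\qquad
\mathcal E_n(\mathcal D):=\inf_{\widehat g}\sup_P\mathbb E\Big[L(\widehat g)-\inf_{\rho\in\mathcal D}L_n(\rho)\Big].
$$
The first infimum ranges over all learning algorithms, which may be randomized and need not use a metric. As in Devroye (1988), the benchmark is the best rule for the realized sample. Superscripts $k$ and $\mathrm{nca}$ indicate the rule.

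If $\widehat\rho$ minimizes $\widehat L_n$ to within $\varepsilon_{\rm opt}$, then
$$
\mathbb E\Big[L_n(\widehat\rho)-\inf_{\rho\in\mathcal D} L_n(\rho)\Big]\le2\Gamma_n(\mathcal D)+\varepsilon_{\rm opt}.\tag{1}
$$
In particular, $\mathcal E_n\le2\Gamma_n$.

**Mahalanobis families.** For $M\succeq0$, let $\rho_M(x,x'):=(x-x')^\top M(x-x')$. Write $\mathcal M_{d,r}$ for the family on $\mathbb R^d$ with $\operatorname{rank}M\le r$. Write $\mathcal F_{d,B}$ for the family on the unit ball of $\mathbb R^d$ with $\|M\|_F\le B$.

## 3 Statistical Guarantees

### 3.1 Guarantee for Nearest Neighbor Rules

The results of this subsection are proved in Appendix B.

**Theorem 1 (Uniform leave-one-out bound).** *For every family $\mathcal D$ and every odd $k<n$,*
$$\Gamma_n^k(\mathcal D)\lesssim k^8\,\mathfrak R_n(\mathcal D)+\sqrt{k/n}.$$

For Mahalanobis metrics, the same argument gives a better dependence on $k$ and also covers NCA.

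**Proposition 2 (Explicit bounds).**

(i) *Suppose that, for every fixed labeled sample of size at most $n$, the 1-nearest neighbor classifiers indexed by $\mathcal D$ have VC dimension at most $V$, where $V\ge1$. Then $\Gamma^1_n(\mathcal D)\lesssim\sqrt{V/n}$.*

(ii) *For $1\le r\le d$ and odd $k<n$,*
$$
\Gamma_n^k(\mathcal M_{d,r})\lesssim\sqrt{\frac{krd\log n}{n}},\qquad
\Gamma_n^{\rm nca}(\mathcal M_{d,r})\lesssim\sqrt{\frac{rd\log n}{n}}.
$$

**Interpretation of the bounds.** Part (i) is the guarantee that $n$ fresh validation points would provide. Its hypothesis concerns one training set at a time, and it has no logarithmic loss.

The proof has two steps. First, we write the leave-one-out error as an exact signed average of hold-out errors of rules that use more distant neighbors. The weights are those of the extrapolation series of Good and Toulmin (1956), and averaging over splits goes back to Hoeffding (1963). Second, we show that using the $j$-th neighbor increases the complexity by only a polynomial in $j$, for every family of metrics.

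**Minimax lower bound.** No algorithm improves on Theorem 1 when $k=1$.

**Theorem 3 (Minimax rate for every family of metrics).** *For every family $\mathcal D$ and every $n\ge2$,*
$$
\mathcal E_n^1(\mathcal D)+\frac1{\sqrt n}\;\asymp\;\Gamma_n^1(\mathcal D)+\frac1{\sqrt n}\;\asymp\;\mathfrak R_n(\mathcal D)+\frac1{\sqrt n}.
$$
*The lower bound holds even if the labels are noiseless and the learner knows the distribution of $X$.*

Thus the best metric in $\mathcal D$ is learnable if and only if the leave-one-out estimate converges uniformly, and this happens if and only if $\mathfrak R_n(\mathcal D)\to0$. The additive term is needed: a family with one metric has $\mathcal E^1_n=0$, although its risk cannot be estimated exactly.

**Corollary 4 (Mahalanobis metrics).** *There is a universal $C_0$ such that, for $n\ge C_0$ and $C_0\le r\le d$,*
$$
\min\Big\{1,\sqrt{\frac{rd\min\{r,\log n\}}{n}}\Big\}\lesssim\mathcal E_n^1(\mathcal M_{d,r})\lesssim\min\Big\{1,\sqrt{\frac{rd\log n}{n}}\Big\}.
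$$
*The two sides match when $r\gtrsim\log n$.*

**Comparison with existing bounds.** Published leave-one-out guarantees treat a fixed metric. Rogers and Wagner (1978) bound the mean squared error. The exponential inequalities of Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) involve a constant that is exponential in the dimension.

The closest technique is that of Bax et al. (2019). They combine hold-out estimates with alternating signs to obtain a different estimator, with dimension-free accuracy $O(\sqrt{(k+\log n)/n})$ for a fixed metric. Our results concern the ordinary leave-one-out estimate, hold uniformly over arbitrary families, and are matched by a lower bound for each family. For Mahalanobis metrics, they replace the exponent $1/3$ obtained from data splitting by the optimal $1/2$.

### 3.2 Guarantee for Neighborhood Components Analysis

When the dimension exceeds the sample size, a norm constraint is more informative than a parameter count. The next two results are proved in Appendix C.

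**Theorem 5 (Dimension-free bound for NCA).** *For all $d\ge1$, $B>0$ and $n\ge2$,*
$$\Gamma_n^{\rm nca}(\mathcal F_{d,B})\le\frac{5+216B}{\sqrt n}.$$

**Minimax lower bound.** The linear dependence on $B$ cannot be improved.

**Theorem 6 (Minimax rate for NCA).** *There is a universal $C_0$ such that, for $n\ge C_0$, $B\ge C_0\log^2n$ and $d\ge B^2$,*
$$\mathcal E_n^{\rm nca}(\mathcal F_{d,B})\asymp\min\{1,B/\sqrt n\}.$$

**Comparison with existing bounds.** Touza (2026) gives a uniform bound for the stochastic neighbor rule. It requires an independent validation sample and grows with the number of parameters. Applying pairwise bounds separately to the numerator and denominator of the NCA rule costs a factor exponential in $B$. Covering arguments for softmax averages, such as those of Edelman et al. (2022), lose logarithms and assume independent examples. Theorem 5 avoids these losses and applies to the training objective itself.

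## 4 Conclusion

Neighbor complexity determines the cost of learning a metric for the 1-nearest neighbor rule, and leave-one-out minimization attains it. The same reduction to hold-out validation gives the optimal dimension-free rate for NCA.

For $k>1$ we prove only upper bounds, and we do not claim that their dependence on $k$ is optimal. The exact Mahalanobis rate for $r\ll\log n$ also remains open. Our results do not address the computational cost of minimizing $\widehat L_n$.

# Appendices

**Notation.** For a bounded family $h=(h_\rho)_{\rho\in\mathcal D}$ of vectors in $\mathbb R^\ell$, let
$$\operatorname{Rad}(h):=\mathbb E_\sigma\sup_\rho\sum_{i=1}^\ell\sigma_ih_\rho(i).$$
We identify a function with its values at the queries under discussion. With $m$ training points and $\ell$ queries, all i.i.d. from $\mu$, define
$$c_\mu(m,\ell):=\mathbb E\sup_\rho\sum_{i=1}^\ell\sigma_i\xi_{\nu_\rho(X_i')}.$$
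Thus $n\mathfrak R_n=\sup_\mu\max_{m\le n}c_\mu(m,m)$.

## A Preliminary Results

### A.1 Standard Facts on Rademacher Averages

The functional $\operatorname{Rad}$ is nonnegative, subadditive and absolutely homogeneous, hence convex. Adding a fixed vector does not change it. We also use the following facts.

- **(F1)** Applying a 1-Lipschitz function to each coordinate does not increase $\operatorname{Rad}$. The functions may differ between coordinates (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9).
- **(F2)** A set of $N$ vectors in $[-1,1]^\ell$ has $\operatorname{Rad}\le\sqrt{2\ell\log N}$ (ibid., Lemma 26.8). A class of VC dimension $V\ge1$ has $\operatorname{Rad}\lesssim\sqrt{V\ell}$, by chaining (Dudley, 1978).
- **(F3)** For vectors in $[-1,1]^\ell$, we have $\mathbb E\sup_\rho|\sum_i\sigma_ih_\rho(i)|\le2\operatorname{Rad}(h)+\sqrt\ell$. To see this, subtract one member of the family and bound the two signs separately.
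- **(F4)** By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$.

The quantity $c_\mu(m,\ell)$ is nondecreasing and subadditive in $\ell$. Hence, for $\ell'\ge1$,
$$c_\mu(m,\ell)\le\lceil\ell/\ell'\rceil\,c_\mu(m,\ell').\tag{2}$$

### A.2 Reduction to Hold-Out Validation

For ranks $\mathbf j=(j_1<\dots<j_k)$, let $g^{\mathbf j}_{\rho,A}(x)$ be the majority label of the observations with these ranks in $A$. Set it to zero if $|A|<j_k$. For a single rank we write $g^{(j)}_{\rho,A}$.

For NCA, take $k=1$ and rank the observations by $\rho(x,X_v)+\log E_v$, where the $E_v$ are independent standard exponential variables. Let $g^{(j)}_{\rho,A}(x)$ be the label of rank $j$ in $A$, averaged over these variables. By the exponential race representation (Yellott, 1977), the ranking is a sample without replacement with weights $e^{-\rho(x,X_v)}$. In particular, $g^{(1)}_{\rho,A}$ is the NCA rule.

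Set
$$t:=\frac1{4k},\qquad w_{\mathbf j}:=(-t)^{j_k-k}(1-t)^{-j_k}.$$
There are $\binom{k+e-1}{e}$ rank vectors with $j_k=k+e$. The negative binomial series and Bernoulli's inequality therefore give
$$
\sum_{\mathbf j}|w_{\mathbf j}|=(1-2t)^{-k}\le2,\qquad
\sum_{\mathbf j}|w_{\mathbf j}|\,2^{j_k-k}=(1-3t)^{-k}\le4.\tag{3}
$$

Let $I$ contain each index of $[n]$ independently with probability $t$, independently of the data. Put $J:=[n]\setminus I$ and
$$R_{\mathbf j}:=\mathbb E\sup_\rho\sum_{i\in I}\sigma_i\,g^{\mathbf j}_{\rho,J}(X_i).$$

**Lemma A.1 (Decoupling).** *For the $k$-nearest neighbor rule, and for NCA with $k=1$,*
$$
\mathbb E\sup_\rho|\widehat L_n(\rho)-L_n(\rho)|\le5\sqrt{\frac kn}+\frac{8k}n\sum_{\mathbf j}|w_{\mathbf j}|R_{\mathbf j}.
$$

*Proof.* Fix the data, $\rho$, $x$, and a set $A$ with $|A|\ge k$. Let $A'$ retain each element of $A$ independently with probability $1-t$. We claim that
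$$\mathbb E_{A'}\sum_{\mathbf j}w_{\mathbf j}\,g^{\mathbf j}_{\rho,A'}(x)=g_{\rho,A}(x).\tag{4}$$

Take a $k$-element set $F\subseteq A$. Let $v$ be the number of points of $A\setminus F$ ranked before the last point of $F$. The majority label of $F$ appears in the sum exactly when $F\subseteq A'$, which has probability $(1-t)^k$. Its coefficient is then $(1-t)^{-k}(-t/(1-t))^{e}$, where $e$ is the number of those $v$ points that are retained. Its expected coefficient is therefore
$$\Big(t+(1-t)\cdot\frac{-t}{1-t}\Big)^v=\mathbf 1\{v=0\}.$$
Only the set of the $k$ nearest points has $v=0$, which proves (4). For NCA, apply this argument for fixed $(E_v)$ and average.

Let $\delta_i(g):=Y_ig(X_i)-\mathbb E_P[Yg(X)]$, which is linear in $g$. Given $i\in I$, the set $J$ is distributed as $A'$ for $A=[n]\setminus\{i\}$. Thus (4) gives the exact identity
$$
\widehat L_n(\rho)-\frac1n\sum_{i=1}^nL(g_{\rho,[n]\setminus\{i\}})
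=-\frac1{2nt}\sum_{\mathbf j}w_{\mathbf j}\,\mathbb E_I\sum_{i\in I}\delta_i(g^{\mathbf j}_{\rho,J}).\tag{5}
$$
At any query, at most $k$ single deletions change the prediction. Hence the average of risks on the left differs from $L_n(\rho)$ by at most $k/n$. For NCA, this holds for fixed $(E_v)$ and so after averaging.

Condition on $I$ and on the observations in $J$. The functions $g^{\mathbf j}_{\rho,J}$ are then fixed, and the observations in $I$ are i.i.d. Symmetrization, (F3) and $\mathbb E\sqrt{|I|}\le\sqrt{nt}$ give
$$\mathbb E\sup_\rho\Big|\sum_{i\in I}\delta_i(g^{\mathbf j}_{\rho,J})\Big|\le4R_{\mathbf j}+2\sqrt{nt}.$$
Take the supremum of the absolute value in (5), and move it inside the sum and $\mathbb E_I$. The claim follows from (3) and $k/n\le\sqrt{k/n}$. ∎

### A.3 Auxiliary Results on Neighbor Complexity

In the next two lemmas, the training points and the queries are fixed. For a nonempty set $A$ of training indices, let $\nu_{\rho,A}(x)$ be the nearest neighbor of $x$ in $A$, and define
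$$\chi(A):=\mathbb E_\xi\operatorname{Rad}(\xi_{\nu_{\rho,A}}).$$
Put $\chi(\emptyset):=0$.

**Lemma A.2 (Random labels are hardest).** *For any labels $y_j\in\{-1,1\}$, we have $\operatorname{Rad}(y_{\nu_{\rho,A}})\le2\chi(A)$.*

*Proof.* Put $\xi_j':=y_j\xi_j$. Then $\xi'$ has the same distribution as $\xi$, and $y_j=|\xi_j+\xi_j'|-1$. Apply (F1) and subadditivity, and average over $\xi$. ∎

Partition a set of training indices into classes $A_1,\dots,A_q$. For a given query, call the nearest point of each nonempty class its *leader*.

**Lemma A.3 (Ordered leaders).** *Let $\psi_\rho(x)$ be the label of the $j$-th nearest leader, or zero if there are fewer than $j$ leaders. For any labels,*
$$\operatorname{Rad}(\psi)\le2\sum_{1\le a\le b\le q}\chi(A_a\cup A_b).$$

*Proof.* We may discard the empty classes. Let $h_a$ be the label of the leader of $A_a$. For $b\ne a$, let $h_{ab}$ equal $1$ if the nearest point of $A_a\cup A_b$ lies in $A_b$, and $-1$ otherwise. Each of these is a 1-nearest neighbor rule with suitable labels, so Lemma A.2 applies to it.

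The number of leaders preceding that of $A_a$ is $s_a:=\sum_{b\ne a}(1+h_{ab})/2$. Let $\phi(s):=\max\{0,1-|s-j+1|\}$. Then $\phi(s_a)\in\{0,1\}$, and
$$\psi=\sum_ah_a\,\phi(s_a)=\sum_a\big(|h_a+\phi(s_a)|-1\big).$$
Two applications of (F1) give
$$\operatorname{Rad}(\psi)\le\sum_a\operatorname{Rad}(h_a)+\frac12\sum_{a\ne b}\operatorname{Rad}(h_{ab}).$$
Lemma A.2 completes the proof. ∎

We now return to the random split $(I,J)$ and write $R_j$ for $R_{(j)}$.

**Lemma A.4 (Distant neighbors).** *For the ranking of Section 2.1, $R_j\lesssim j^6\,n\mathfrak R_n$ for every $j\ge1$.*

*Proof.* Let $q:=128j^2$. Color the indices of $J$ independently and uniformly with $q$ colors, and let $\psi$ be as in Lemma A.3.

A union $A$ of one or two color classes has size $\operatorname{Bin}(n,p)$ with $p\ge3/(4q)$. Let $\mu$ be the distribution of $X$. Given $I$ and $A\neq\emptyset$, the expectation of $\chi(A)$ is $c_\mu(|A|,|I|)$. By (2),
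$$c_\mu(|A|,|I|)\le\Big\lceil\frac n{|A|}\Big\rceil n\mathfrak R_n\le\frac{4n}{|A|+1}\,n\mathfrak R_n.$$
Since $\mathbb E(|A|+1)^{-1}\le1/(np)$, we get $\mathbb E\chi(A)\lesssim q\,n\mathfrak R_n$. Lemma A.3 then gives
$$\mathbb E\operatorname{Rad}(\psi)\lesssim q^3n\mathfrak R_n\lesssim j^6n\mathfrak R_n.\tag{6}$$

Next, fix $\rho$, $x$, $J$ and the data, and read the colors in order of distance from $x$. They form an i.i.d. sequence. Let $p_e$ be the probability that, in an infinite such sequence, the $j$-th distinct color first appears at position $j+e$. Averaging over the coloring gives
$$\mathbb E_{\rm col}\,\psi_\rho=\sum_{e\ge0}p_e\,g^{(j+e)}_{\rho,J}.\tag{7}$$
The waiting times between new colors are independent geometric variables, so
$$\sum_{e\ge0}p_ez^e=\prod_{l=1}^{j-1}\frac{1-l/q}{1-lz/q},\qquad0\le z\le64.$$
In particular, $p_0\ge1/2$ and
$$\sum_{e\ge1}\frac{p_e}{p_0}64^e\le\Big(1-\frac{32j^2}q\Big)^{-1}-1=\frac13.$$

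Let $K:=\sup_{l\ge1}R_l/l^6$. This is finite because $R_l=0$ for $l>n$. Solve (7) for $g^{(j)}_{\rho,J}$, and use convexity of $\operatorname{Rad}$ together with $(j+e)^6\le j^664^e$. This yields
$$R_j\le2\,\mathbb E\operatorname{Rad}(\psi)+\sum_{e\ge1}\frac{p_e}{p_0}R_{j+e}\le2\,\mathbb E\operatorname{Rad}(\psi)+\frac{Kj^6}3.$$
Divide by $j^6$, apply (6), and take the supremum over $j$. We obtain $2K/3\lesssim n\mathfrak R_n$. ∎

**Lemma A.5 (Changing the sample size).**

(i) *For $1\le m'\le m$, we have $c_\mu(m',m)\ge c_\mu(m,m)-2(m-m')$.*

(ii) *For $n\ge1000$ and $n':=\lfloor n/10\rfloor$, we have $n\mathfrak R_n\lesssim n'\mathfrak R_{n'}$.*

*Proof.* For (i), retain a uniformly random subset of $m'$ training points. For each fixed $\rho$, the expected number of queries that lose their nearest neighbor is $m-m'$. Each such query changes the sum by at most $2$. The claim follows because the expectation of a supremum is at least the supremum of the expectations.

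For (ii), it suffices to bound $c_\mu(m,m)$ for $n'<m\le n$. Split the training points into $40$ classes whose sizes differ by at most one. Every union of one or two classes has size between $m/80$ and $n'$. The first leader is the nearest neighbor. Lemma A.3 with $j=1$ and (2) therefore give
$$c_\mu(m,m)\le2\sum_{a\le b}c_\mu(|A_a\cup A_b|,m)\lesssim n'\mathfrak R_{n'}.\qquad∎$$

### A.4 Functions with Bounded Laplacian

The first step below is the Gaussian PAC-Bayes argument of Langford and Shawe-Taylor (2002). We then remove the smoothing using the heat equation.

**Lemma A.6.** *Let $F_1,\dots,F_\ell:\mathbb R^D\to[-1,1]$ be smooth, with bounded first and second derivatives. Suppose that $|\Delta F_i|\le\kappa$ everywhere, where $\kappa>0$. Then*
$$\mathbb E\sup_{\|w\|\le B}\sum_{i=1}^\ell\sigma_iF_i(w)\le2B\sqrt{\kappa\ell}.$$

*Proof.* Let $G$ be a standard Gaussian vector, and let $f_1,\dots,f_\ell$ be bounded in absolute value by $b$. The relative entropy of $N(w,uI)$ with respect to $N(0,uI)$ is $\|w\|^2/(2u)$. For $\lambda>0$, the variational formula for relative entropy gives
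$$\lambda\sup_{\|w\|\le B}\sum_i\sigma_i\,\mathbb E_Gf_i(w+\sqrt uG)\le\frac{B^2}{2u}+\log\mathbb E_G\,e^{\lambda\sum_i\sigma_if_i(\sqrt uG)}.$$
By Jensen's inequality, the last term has expectation at most $\lambda^2b^2\ell/2$. Optimizing over $\lambda$ yields
$$\mathbb E\sup_{\|w\|\le B}\sum_i\sigma_i\,\mathbb E_Gf_i(w+\sqrt uG)\le bB\sqrt{\ell/u}.\tag{8}$$

For $s>0$, the heat equation gives
$$F_i(w)=\mathbb E_GF_i(w+\sqrt sG)-\frac12\int_0^s\mathbb E_G\,\Delta F_i(w+\sqrt uG)\,du.$$
Applying (8) to both terms gives the bound $B\sqrt\ell\,(s^{-1/2}+\kappa\sqrt s)$. Take $s=1/\kappa$. ∎

## B Proofs for Nearest Neighbor Results

### B.1 Upper Bound: Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* If $|J|\ge j_k$, then $g^{\mathbf j}_{\rho,J}$ equals $\sum_{l=1}^kg^{(j_l)}_{\rho,J}$ clipped to $[-1,1]$, because $k$ is odd. Otherwise it is zero. By (F1) and Lemma A.4,
$$R_{\mathbf j}\le\sum_{l=1}^kR_{j_l}\lesssim k\,j_k^6\,n\mathfrak R_n\lesssim k^7\,2^{j_k-k}\,n\mathfrak R_n.$$
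Substitute this into Lemma A.1 and use (3). ∎

*Proof of Proposition 2.* Under the hypothesis of (i), fact (F2) gives $\mathfrak R_n\lesssim\sqrt{V/n}$. Theorem 1 then applies.

For (ii), we may assume $rd\le n$, since $\Gamma_n\le1$. Write $M=H^\top H$ with $H\in\mathbb R^{r\times d}$. Fix the data and the split, and for NCA also fix $(E_v)$. The rankings at all queries are determined by the signs of at most $n^3$ polynomials of degree at most two in $H$.

We use Warren's bound in the form given by Goldberg and Jerrum (1995): $N\ge D$ such polynomials in $D$ variables have at most $(16eN/D)^D$ sign vectors in $\{-1,0,1\}^N$. By (F2),
$$R_{\mathbf j}\lesssim\sqrt{nt\,rd\log n}\qquad\text{for every }\mathbf j.$$
For NCA, we also average over $(E_v)$ using convexity. Lemma A.1 and (3) give both claims. ∎

### B.2 Minimax Lower Bound: Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* A point mass distribution shows that $\mathcal E^1_n\ge0$. By (1) and Theorem 1, it remains to prove $\mathfrak R_n\lesssim\mathcal E_n^1+n^{-1/2}$. This is immediate for $n<1000$. By Lemma A.5(ii), it suffices to show that
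$$c_\mu(m,m)\le16n\,\mathcal E_n^1+100\sqrt m\qquad\text{for all }\mu\text{ and }m\le n/10.\tag{9}$$
Since $c_\mu(m,m)\le m$, we may assume $m\ge10^4$.

We use one heavy atom and many light atoms, a standard device in lower bounds (Ehrenfeucht et al., 1989). Let $\alpha:=1-(1-1/n)^n\in[1/2,3/4]$ and
$$N:=\lfloor(m-1-3\sqrt m)/\alpha\rfloor\le n/5.$$
Draw $W_0,\dots,W_N$ independently from $\mu$, and attach an independent sign $\tau(x)$ to each distinct point $x$ among them. Define $P$ by
$$P_X:=\Big(1-\frac Nn\Big)\delta_{W_0}+\frac1n\sum_{l=1}^N\delta_{W_l},\qquad Y=\tau(X).$$
Generate the sample by drawing indices in $\{0,\dots,N\}$, independently of $W$ and $\tau$.

Let $U$ be the set of support points absent from the sample. Given $W$, the drawn indices and the observed labels, the labels on $U$ are independent signs. Every learner therefore has conditional expected risk at least $P_X(U)/2$, even if it knows $P_X$.

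Every 1-nearest neighbor rule is correct at the observed points, so
$$L_n(\rho)=\frac12P_X(U)-\frac12\sum_{x\in U}P_X(x)\tau(x)g_{\rho,[n]}(x).$$
The expected excess risk under this prior is thus at least
$$\frac12\,\mathbb E\sup_\rho\sum_{x\in U}P_X(x)\tau(x)g_{\rho,[n]}(x).\tag{10}$$
The conditional expectation of this supremum given the drawn indices is always nonnegative.

Let $K$ be the number of distinct indices drawn from $[N]$. Then
$$m-2-3\sqrt m\le\mathbb EK=\alpha N\le m-1-3\sqrt m.$$
The occupancy indicators are negatively correlated, so $\operatorname{Var}K\le m$. By Chebyshev's inequality, with probability at least $8/9-5^{-n}\ge1/2$, index $0$ is drawn and $|K-\mathbb EK|\le3\sqrt m$. On this event,
$$m-7\sqrt m\le K+1\le m,\qquad N-K\ge\tfrac13\mathbb EK-3\sqrt m\ge m/4.$$

Condition on any index sequence in this event. The $K+1$ points with drawn indices and the $N-K$ remaining points are independent samples from $\mu$. We claim that the conditional expectation of the supremum in (10) is at least $c_\mu(K+1,N-K)/n$. When all the $W_l$ are distinct, this is the definition of $c_\mu$. Repeated points are handled as follows.

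- Among identical training points, only the first can be selected. Assigning their signs by location or by index is therefore equivalent.
- A query equal to a training point has the same nearest neighbor for all $\rho$. It contributes zero to $c_\mu$.
- Suppose $x\in U$ occurs $m_x$ times among the queries. Its coefficient in $c_\mu$ is a sum of $m_x$ signs. This is distributed as $\tau(x)$ times an independent magnitude of at most $m_x=nP_X(x)$. By (F1), replacing that magnitude by $m_x$ cannot decrease the average.

This proves the claim. By (2) and Lemma A.5(i),
$$c_\mu(K+1,N-K)\ge\tfrac14c_\mu(K+1,m)\ge\tfrac14\big(c_\mu(m,m)-14\sqrt m\big).$$
Hence $\mathcal E_n^1\ge(c_\mu(m,m)-14\sqrt m)/(16n)$, which implies (9). ∎

*Proof of Corollary 4.* The upper bound follows from Proposition 2. For the lower bound, we store many binary digits in each entry of a linear map. Set
$$\lambda:=\Big\lfloor\min\Big\{\frac r{500},\frac{\log_2n}{16}\Big\}\Big\rfloor,\qquad q:=2^\lambda,\qquad s:=120\lambda,$$
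$$r_1:=\Big\lfloor\min\Big\{\frac r4,\sqrt{\frac n{2\lambda}}\Big\}\Big\rfloor,\qquad p:=\Big\lfloor\min\Big\{\frac d4,\frac n{2r_1\lambda}\Big\}\Big\rfloor,\qquad V:=pr_1\lambda.$$
For large $C_0$, these are positive integers satisfying
$$r_1+s+1\le r,\qquad p+r_1+s+1\le d,\qquad \min\{n,rd\lambda\}\lesssim V\le n/2.$$

Let $G$ be the largest multiple of $r_1\lambda$ such that $m:=4q^2G\le n$. Since $4q^2r_1\lambda\le n$ for large $n$, we have $m\ge n/2\ge V$. Assign each group $\gamma\in[G]$ a type $(b,l)\in[r_1]\times[\lambda]$, using all types equally often.

Define $\mu$ on $\mathbb R^p\times\mathbb R^{r_1}\times\mathbb R^s\times\mathbb R$ as follows. Draw a uniform group $\gamma$, and let $(b,l)$ be its type. Then output, with equal probability,

- an *anchor* $(0,ve_b,0,\gamma)$, with $v$ uniform on $\{0,\dots,q-1\}$; or
- a *probe* $(e_a,0,u,\gamma)$, with $a$ uniform on $[p]$ and $u$ uniform on $\{-1,1\}^s$.

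Label each anchor by the $l$-th binary digit of $v$, coded as $\pm1$. Label every probe $1$.

For $T\in\{0,\dots,q-1\}^{r_1\times p}$, use the metric with $M=H_T^\top H_T$, where
$$H_T(x^1,x^2,x^3,x^4):=(Tx^1+x^2,\;Rx^3,\;2R\sqrt s\,x^4),\qquad R^2s>2r_1q^2.$$
Its rank is at most $r$. The squared distances from a probe $(e_a,0,u,\gamma)$ are:

- $R^2s+\|Te_a-ve_b\|^2<\frac32R^2s$ to an anchor in its group;
- at least $\frac32R^2s$ to a probe with $\langle u,u'\rangle\le s/4$;
- at least $4R^2s$ to any point of another group.

Draw $m$ training points and $m$ queries. Call a query *good* if it is a probe, all $q$ anchors of its group are training points, and no training probe in its group has $\langle u,u'\rangle>s/4$. This condition does not involve $T$. By a union bound and Hoeffding's inequality, a given probe fails to be good with probability at most
$$qe^{-2q}+2q^2e^{-s/32}\le1/2.$$

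A good query of type $(a,b,l)$ has the anchor with $v=T_{ba}$ as its nearest neighbor. Its prediction is the $l$-th digit of $T_{ba}$, and these $V$ digits can be chosen freely. Let $Z_{abl}$ be the sum of the $\sigma_i$ over good queries of that type. Dropping the other queries by (F1) and applying Lemma A.2 gives
$$2c_\mu(m,m)\ge\sum_{a,b,l}\mathbb E|Z_{abl}|.$$

The number of good queries of a given type has mean at least $m/(4V)$. It is bounded by a $\operatorname{Bin}(m,1/(2V))$ variable. Thus $\mathbb EZ_{abl}^2\ge m/(4V)$ and $\mathbb EZ_{abl}^4\le3(m/V)^2$. By (F4), $c_\mu(m,m)\gtrsim\sqrt{Vm}$, so $\mathfrak R_n\gtrsim\sqrt{V/n}$. For large $C_0$, this absorbs the additive $n^{-1/2}$ in Theorem 3. ∎

## C Proofs for NCA Results

### C.1 Upper Bound: Proof of Theorem 5

Fix the data, the split, a query $x$, and a rank $j\le|J|$. Put $\Phi_v:=(x-X_v)(x-X_v)^\top$, so that $\|\Phi_v\|_F\le4$. The probability that the first $j$ neighbors are $\pi=(\pi_1,\dots,\pi_j)$ is
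$$
p_M(\pi)=\prod_{l=1}^j\frac{e^{-\langle M,\Phi_{\pi_l}\rangle}}{\sum_{v\in J\setminus\{\pi_1,\dots,\pi_{l-1}\}}e^{-\langle M,\Phi_v\rangle}}.
$$
This defines a probability distribution for every $M\in\mathbb R^{d\times d}$. Hence $F(M):=\sum_\pi p_M(\pi)Y_{\pi_j}$ takes values in $[-1,1]$ and extends $g^{(j)}_{\rho_M,J}(x)$.

The logarithm of each factor has gradient of norm at most $8$. Its Hessian is the negative of a covariance matrix with trace at most $16$. Since
$$\Delta p_M=p_M\big(\|\nabla\log p_M\|^2+\Delta\log p_M\big),$$
we obtain $|\Delta F|\le64j^2+16j\le81j^2$. The same estimates show that $F$ has bounded first and second derivatives.

Lemma A.6 now gives
$$R_j\le18jB\,\mathbb E\sqrt{|I|}\le9jB\sqrt n.$$
For $k=1$, we have $\sum_jj|w_j|=\frac43\sum_jj\,3^{-(j-1)}=3$. Lemma A.1 yields the bound $(5+216B)/\sqrt n$. ∎

### C.2 Minimax Lower Bound: Proof of Theorem 6

The upper bound follows from (1) and Theorem 5. For the lower bound, set
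$$m:=\lfloor\min\{B/10,\sqrt n\}\rfloor,\qquad\ell:=\lceil n/m^2\rceil,\qquad N:=m^2\ell\in[n,2n],\qquad s:=\lceil64\log(2n)\rceil.$$
For large $C_0$, we have $m\ge\max\{90s,\log^2n\}$.

By Hoeffding's inequality and a union bound over normalized sign vectors, there are $N$ unit vectors in $\mathbb R^s$ with pairwise inner products at most $1/4$. Index them as $u_{abi}$, for $a,b\in[m]$ and $i\in[\ell]$, and put $u_b:=u_{1b1}$.

Work in $\mathbb R^{m^2}\times\mathbb R^m\times\mathbb R^s\times\mathbb R^s$, whose dimension is at most $d$. Define probes and anchors in the unit ball by
$$x_{abi}:=\tfrac12(e_{ab},0,u_b,u_{abi}),\qquad z_{b,\pm}:=\tfrac12(0,\pm e_b,u_b,0).$$
Give each probe mass $1/(2N)$ and an independent sign $\tau_{abi}$ as its label. Give $z_{b,\pm}$ mass $1/(4m)$ and label $\pm1$.

Let $\omega_{ab}:=1$ if $\sum_i\tau_{abi}\ge0$, and $\omega_{ab}:=-1$ otherwise. Define $Te_{ab}:=\omega_{ab}e_b$ and $M:=H^\top H$, where
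$$H(x^1,x^2,x^3,x^4):=2\big(m^{-1/4}Tx^1+m^{1/4}x^2,\;Rx^3,\;Rx^4\big),\qquad R^2:=10\sqrt m.$$
This metric depends on $P$ but not on the sample. Since $TT^\top=mI$,
$$\|M\|_F^2=\|HH^\top\|_F^2=64m^2+3200sm\le100m^2\le B^2.$$

Any two distinct support points have $\rho_M\ge4\sqrt m$. Moreover,
$$\rho_M(x_{abi},z_{b,\pm})=11\sqrt m+m^{-1/2}\mp2\omega_{ab},$$
and every other support point $x'\ne x_{abi}$ has $\rho_M(x_{abi},x')\ge15\sqrt m$.

Let $\mathcal G$ be the event that every anchor count $N_{b,\pm}$ lies in $[n/(8m),3n/(8m)]$. Chernoff's inequality gives $\mathbb P(\mathcal G^c)\le4me^{-\sqrt n/48}\le1/n$. Since $ne^{-3\sqrt m}\le n^{-2}$, the distance bounds have two consequences on $\mathcal G$.

- At an observed point, the NCA prediction is within $1/n$ of the label.
- At an unobserved probe $x_{abi}$, it is within $1/n$ of $\tanh(2\omega_{ab}+\beta_b)$. Here $\beta_b:=\frac12\log(N_{b,+}/N_{b,-})$ satisfies $|\beta_b|\le\frac12\log3$.

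Condition on an unlabeled sample in $\mathcal G$, and let $U$ be the set of unobserved probes. Every learner has conditional expected risk at least $|U|/(4N)$.

For $\omega\in\{-1,1\}$, we can write $\tanh(2\omega+\beta_b)=c_b\omega+c_b'$ with $c_b\ge1/2$. The labels are independent of the unlabeled sample. Exchangeability in $i$ and (F4) therefore give
$$\mathbb E_\tau\big[\tau_{abi}\tanh(2\omega_{ab}+\beta_b)\big]=\frac{c_b}\ell\,\mathbb E\Big|\sum_{i'=1}^\ell\tau_{abi'}\Big|\ge\frac1{4\sqrt\ell}.$$
It follows that
$$\mathbb E_\tau L_n(\rho_M)\le\frac{|U|}{4N}-\frac{|U|}{16N\sqrt\ell}+\frac1n.$$

Each probe is unobserved with probability at least $1/2$, so $\mathbb E[|U|\mathbf 1_{\mathcal G}]\ge N/2-N/n\ge N/4$. Outside $\mathcal G$, the excess risk is at least $-1$. Using $\ell\le2n/m^2$, we conclude that
$$\mathcal E_n^{\rm nca}(\mathcal F_{d,B})\ge\frac1{64\sqrt\ell}-\frac2n\gtrsim\frac m{\sqrt n}\gtrsim\min\Big\{1,\frac B{\sqrt n}\Big\}.\qquad∎$$
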